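# Convex Arrangements of Pooled Filters: Optimal Coresets for Convex Losses and for CNNs of Any Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many weighted examples are needed to preserve an arbitrary convex training loss. Every average of bounded convex Lipschitz losses in $d$ parameters has an $\varepsilon$-coreset of size $O(d\,\varepsilon^{-2d/(d+3)})$. This is optimal for each fixed $d$, and optimal up to an absolute constant when $d\ge C\log(1/\varepsilon)$. The exponent was previously known for special losses whose nonsmoothness lies on one hyperplane per example. Our proof linearizes the losses on the cells of an approximate arrangement whose size does not depend on the data. We then obtain optimal sparsifiers for sums of norms in fixed dimension. Finally, we show that $\tilde\Theta(\varepsilon^{-2(h-1)/(h+2)})$ images are necessary and sufficient to preserve the squared loss of all norm-bounded two-layer ReLU CNNs with filter size $h$, whatever their width and the image size. For the absolute loss, no exponent below $2$ is possible.

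## 1 Introduction

A coreset is a small weighted subset of a training set on which every model has nearly the same loss as on the full set. For Lipschitz losses in $d$ parameters, random sampling gives error $\varepsilon$ with $\tilde O(d/\varepsilon^2)$ examples. A basic question is when careful selection improves the exponent $2$, and by how much.

The known answers depend on the form of the loss. Karnin & Liberty (2019) obtained size $O(\sqrt d/\varepsilon)$ for analytic functions of an inner product on a small enough ball. For the summands $|\mathbf x^T\mathbf u|$ with $\mathbf u\in\mathbb R^{d+1}$, the optimal size is $\Theta_d(\varepsilon^{-2d/(d+3)})$, by Bourgain et al. (1989), Matoušek (1996) and Siegel (2023). Li et al. (2023) obtained this exponent for binary support vector machines. These arguments for nonsmooth losses use the fact that each example is described by one hyperplane. Results for broad classes, such as sums of arbitrary norms (Jambulapati et al., 2023) or near-convex functions (Tukan et al., 2020), use sampling and have exponent $2$. For arbitrary convex losses, we know of no earlier bound with exponent below $2$ in every fixed dimension. We settle this problem.

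**Pooling and unlimited width:** Convolutional networks present two further obstacles. A max-pooled filter can have arbitrarily many linear pieces on a single image, and a network can have arbitrarily many filters. Neither turns out to affect the exponent for the squared loss.

**Our contributions:**

- We find the optimal coreset size for convex Lipschitz losses in every fixed dimension, with no logarithmic loss. The upper bound has an absolute constant and is attained in polynomial time for fixed $d$.
- We extend the Matoušek–Siegel theorem from sums of segments to Minkowski sums of arbitrary symmetric convex bodies, or equivalently to sums of seminorms.
- We find the optimal exponent for two-layer CNNs of unlimited width, and show that it depends on the loss.

**Table 1:** Coreset sizes. In the last three rows, constants depend on $h$ or on the architecture.

| Class | Sampling | This paper |
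|---|---|---|
| Convex losses, $d$ parameters | $\tilde O(d\varepsilon^{-2})$ | $O(d\varepsilon^{-2d/(d+3)})$, optimal for fixed $d$ |
| Sums of seminorms on $\mathbb R^h$ | $\tilde O(h\varepsilon^{-2})$ | $O(h^5\varepsilon^{-2(h-1)/(h+2)})$, optimal for fixed $h$ |
| CNNs of any width, squared loss | $\tilde O(\varepsilon^{-2})$ | $\tilde\Theta(\varepsilon^{-2(h-1)/(h+2)})$ |
| CNNs of any width, absolute loss | $\tilde O(\varepsilon^{-2})$ | no exponent below $2$ |
| Fixed ReLU network, $p$ parameters | $\tilde O(\varepsilon^{-2})$ | $O(\varepsilon^{-2p/(p+3)})$ |

**Notation and preliminaries:** We write $\mathcal B^d$ for the Euclidean unit ball, $\Delta_n$ for the probability simplex, and $\odot$ for the entrywise product. For $\mathbf w\in\Delta_n$, let $\|\mathbf z\|_{\mathbf w}^2=\sum_i w_iz_i^2$. Throughout, $0<\varepsilon\le1/2$. The letters $c,C$ denote positive constants, which are absolute unless a subscript or the text says otherwise.

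A family $\mathbf f=(f_1,\dots,f_n)$ is *admissible* if each $f_i:\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz, with $|f_i|\le1$ on $\mathcal B^d$. A convex $1$-Lipschitz function given only on the ball extends to $\mathbb R^d$ by $\inf_{\mathbf v\in\mathcal B^d}\{f(\mathbf v)+\|\mathbf u-\mathbf v\|_2\}$.

Given data weights $\mathbf w\in\Delta_n$, typically uniform, an *$\varepsilon$-coreset* for $\mathbf f$ is a vector $\mathbf w'\in\Delta_n$ with

$$\max_{\mathbf u\in\mathcal B^d}\big|(\mathbf w'-\mathbf w)^T\mathbf f(\mathbf u)\big|\le\varepsilon. \tag{1}$$

Its *size* is its number of nonzero entries.

**Prior work (Ergen & Pilanci, 2021):** Ergen and Pilanci showed that training a wide two-layer CNN is governed by a semi-infinite constraint on a single filter,

$$\max_{\|\mathbf u\|_2\le1}|\mathbf v^T\boldsymbol\phi(\mathbf u)|\le\beta,$$

where $\boldsymbol\phi(\mathbf u)$ lists the pooled responses of the training images. They made this constraint finite by cutting filter space into the cells of a hyperplane arrangement, on each of which $\boldsymbol\phi$ is linear. The number of cells is polynomial in the number of patches, with an exponent set by the filter size.

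Our problem resembles theirs. Condition (1) is a constraint of the same form with $\mathbf v=\mathbf w'-\mathbf w$, and every convex function is a supremum of affine functions, that is, a max-pooled filter. The exact arrangement is too large for our purpose, however. We can impose only $O(n)$ exact linear conditions on $\mathbf v$, and the number of cells can be far greater than $n$, or infinite.

### 1.1 Convex arrangements

We therefore ask only that $\mathbf f$ be nearly affine on each cell, in mean square over the data.

**Lemma 1.1.** *Let $\mathbf f$ be admissible, $\mathbf w\in\Delta_n$, and $U\subset\mathcal B^d$ finite. There are successively finer partitions $\mathcal P_0,\mathcal P_1,\dots$ of $U$ with $|\mathcal P_j|\le(5\cdot2^j)^d$, and an affine map $A_S:\mathbb R^d\to\mathbb R^n$ for each $S\in\mathcal P_j$, such that*

$$\|\mathbf f(\mathbf u)-A_S(\mathbf u)\|_{\mathbf w}\le2\cdot2^{-3j/2}\qquad(\mathbf u\in S).$$

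*For all large $j$, $A_S=\mathbf f$ on $S$.*

**Remark 1.1.** The cells come from the position-plus-normal nets that Dudley (1974) and Bronshtein & Ivanov (1975) used to approximate one convex body. We build such a net for the *average* loss and use it to linearize all the individual losses at once. It replaces the packing bound for halfspaces in the proofs of Matoušek and Siegel, which is unavailable for general convex functions.

### 1.2 Two results that we use

**Partial coloring (Lovett & Meka, 2015).** *Let $\mathbf v_1,\dots,\mathbf v_M\in\mathbb R^N$ and $c_1,\dots,c_M\ge0$ satisfy $\sum_le^{-c_l^2/16}\le N/16$. For small $\delta>0$, a randomized algorithm running in time $\mathrm{poly}(M,N,1/\delta)$ finds, with probability at least $0.1$, a point $\mathbf x\in[-1,1]^N$ such that $|\mathbf x^T\mathbf v_l|\le c_l\|\mathbf v_l\|_2$ for all $l$, and $|x_i|\ge1-\delta$ for at least $N/2$ indices.*

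By compactness, such a point also exists for $\delta=0$.

**Zonotope lower bound (Bourgain et al., 1989).** *Let $h\ge2$. If a Minkowski sum $Z$ of $m$ centered segments satisfies $\mathcal B^h\subset Z\subset(1+\varepsilon)\mathcal B^h$, then $m\ge c_h\varepsilon^{-2(h-1)/(h+2)}$.*

## 2 Convex losses

### 2.1 Additive error

The main result allows several families to share one coreset.

**Theorem 2.1.** *For all $d,n,J\ge1$ and $\mathbf w\in\Delta_n$, any $J$ admissible families have a common $\varepsilon$-coreset of size at most*

$$C\,J\,d\,\varepsilon^{-2d/(d+3)}.$$

We prove Theorem 2.1 in Section 5 and all the remaining results in the Appendix. The next theorem shows that neither the exponent nor the factor $d$ can be improved.

**Theorem 2.2.** *Let $J=1$ and let $\mathbf w$ be uniform.*

*(i) For every $d$ and $\varepsilon$, some admissible family has no $\varepsilon$-coreset of size less than $c_d\,\varepsilon^{-2d/(d+3)}$.*

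*(ii) If $\varepsilon\le1/32$ and $d\ge C\log(1/\varepsilon)$, some admissible family has no $\varepsilon$-coreset of size less than $c\,d\,\varepsilon^{-2}$.*

**Remark 2.1.** In fixed dimension, general convex losses are thus no harder to compress than losses with one kink. After rescaling, Theorem 2.1 covers multiclass and structured hinge losses with any number of labels. It also covers the adversarially robust version of any convex Lipschitz loss, for any perturbation set.

### 2.2 Relative error for sums of norms

**Theorem 2.3.** *Let $N_1,\dots,N_n$ be seminorms on $\mathbb R^h$, $h\ge2$, and let $N=\sum_iN_i$. There are $\lambda_i\ge0$, at most $Ch^5\varepsilon^{-2(h-1)/(h+2)}$ of them nonzero, such that*

$$\Big|\sum_i\lambda_iN_i(\mathbf u)-N(\mathbf u)\Big|\le\varepsilon N(\mathbf u)\qquad\text{for all }\mathbf u.$$

*For each fixed $h$, this order is optimal.*

The case $N_i(\mathbf u)=|\mathbf x_i^T\mathbf u|$ is the theorem of Matoušek and Siegel.

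## 3 Two-layer CNNs

Image $i$ consists of patches $\mathbf x_{i1},\dots,\mathbf x_{iK}\in\mathcal B^h$ and has a label $y_i\in[-1,1]$. Let $\mathrm{pool}$ be a norm on $\mathbb R^K$ that is nondecreasing on the nonnegative orthant and has $\mathrm{pool}(\mathbf 1)=1$. Max pooling, average pooling and $\ell_p$ means are examples.

For a network $\theta=\{(\mathbf u_l,\alpha_l)\}_l$ of any finite width, define

$$\phi_i(\mathbf u)=\mathrm{pool}\big(\{(\mathbf x_{ik}^T\mathbf u)_+\}_{k=1}^K\big),\qquad F_\theta(i)=\sum_l\alpha_l\phi_i(\mathbf u_l),\qquad R(\theta)=\frac12\sum_l\big(\|\mathbf u_l\|_2^2+\alpha_l^2\big).$$

Thus $R$ is the weight decay penalty. The case $K=1$ is a fully connected network.

### 3.1 Two-layer CNNs with squared loss

Let $L_{\mathbf w}(\theta)=\sum_iw_i(F_\theta(i)-y_i)^2$.

**Theorem 3.1.** *Let $h\ge2$. For every $K$, pooling rule, training set and $\mathbf w\in\Delta_n$, there is $\mathbf w'\in\Delta_n$ of size at most $C_h\,\varepsilon^{-2(h-1)/(h+2)}\log^2(1/\varepsilon)$ such that*

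$$|L_{\mathbf w'}(\theta)-L_{\mathbf w}(\theta)|\le\varepsilon\,(1+R(\theta))^2\qquad\text{for all networks }\theta\text{ of all widths}. \tag{2}$$

*For every $K$ and pooling rule, some training set requires size $c_h\,\varepsilon^{-2(h-1)/(h+2)}$.*

**Remark 3.1.** One subset serves every width and every weight decay parameter $\beta>0$. At any width, minimizers of $\frac12L_{\mathbf w}+\beta R$ and of $\frac12L_{\mathbf w'}+\beta R$ have $R\le1/(2\beta)$, by comparison with the zero network. By (2), a minimizer on the coreset is therefore within $\varepsilon(1+1/(2\beta))^2$ of optimal on the full set.

### 3.2 Two-layer CNNs with absolute loss

For $h=2$, the exponent in Theorem 3.1 is $1/2$. Changing the loss removes the entire gain.

**Theorem 3.2.** *Take $h=2$ and max pooling. For every $\gamma<2$ there are $K$ and $c_\gamma>0$ with the following property. For every $\varepsilon$, there is a uniformly weighted training set on which any $\mathbf w'\in\Delta_n$ that preserves $\sum_iw_i|F_\theta(i)-y_i|$ within $\varepsilon$, for all $R(\theta)\le1$, has size at least $c_\gamma\varepsilon^{-\gamma}$.*

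## 4 Deep networks of fixed size

For a fixed architecture, convexity in the parameters is not needed.

**Corollary 4.1.** *Suppose the loss of an example is computed from $\theta\in\mathcal B^p$, data entries in $[-1,1]$ and constants by a fixed finite circuit of sums, differences, products and maxima. Then every training set has an $\varepsilon$-coreset of size $O(\varepsilon^{-2p/(p+3)})$, with a constant depending only on the circuit.*

This includes deep ReLU networks with max pooling under the squared, absolute or hinge loss.

## 5 Proof of the main result (Theorem 2.1)

We construct the arrangement, use it to discard one eighth of the data, and iterate. Multiscale partial coloring for this purpose is due to Matoušek (1996). Reweighting only the light points is due to Siegel (2023).

**Proof of Lemma 1.1.** Fix subgradients $\mathbf g_i(\mathbf u)\in\partial f_i(\mathbf u)$, which have norm at most $1$. Put

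$$G(\mathbf u)=\sum_iw_i\mathbf g_i(\mathbf u),\qquad M(\mathbf u)=\mathbf u+G(\mathbf u),\qquad\rho(\mathbf u,\mathbf a)=\|M(\mathbf u)-M(\mathbf a)\|_2.$$

Let $D=(G(\mathbf u)-G(\mathbf a))^T(\mathbf u-\mathbf a)$. By convexity $D\ge0$, so

$$\rho(\mathbf u,\mathbf a)^2=\|\mathbf u-\mathbf a\|_2^2+\|G(\mathbf u)-G(\mathbf a)\|_2^2+2D\ \ge\ \max\{\|\mathbf u-\mathbf a\|_2^2,\,4D\}.$$

In particular, $\rho$ is a metric on $U$. The tangent errors $e_i=f_i(\mathbf u)-f_i(\mathbf a)-\mathbf g_i(\mathbf a)^T(\mathbf u-\mathbf a)$ satisfy

$$0\le e_i\le2\|\mathbf u-\mathbf a\|_2,\qquad e_i\le(\mathbf g_i(\mathbf u)-\mathbf g_i(\mathbf a))^T(\mathbf u-\mathbf a).$$

Multiplying the two upper bounds and averaging gives

$$\|\mathbf e\|_{\mathbf w}^2\le2\|\mathbf u-\mathbf a\|_2\,D\le\tfrac12\rho(\mathbf u,\mathbf a)^3. \tag{3}$$

Let $U_j$ be a maximal subset of $U$ with pairwise $\rho$-distances greater than $2^{-j}$. Since $M(U)\subset2\mathcal B^d$, comparing volumes gives $|U_j|\le(1+4\cdot2^j)^d\le(5\cdot2^j)^d$.

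Choose $j^*$ such that $U_j=U$ for all $j\ge j^*$, and set $\mathbf a_j(\mathbf u)=\mathbf u$ for these $j$. For $j<j^*$, let $\mathbf a_j(\mathbf u)$ be the point of $U_j$ that is $\rho$-nearest to $\mathbf a_{j+1}(\mathbf u)$, with ties broken by a fixed order. Then $\rho(\mathbf u,\mathbf a_j(\mathbf u))\le\sum_{l\ge j}2^{-l}=2^{1-j}$.

The fibers of $\mathbf a_j$ form nested partitions $\mathcal P_j$. On the fiber $S$ of $\mathbf a$, let $A_S$ have coordinates $f_i(\mathbf a)+\mathbf g_i(\mathbf a)^T(\mathbf u-\mathbf a)$. Now (3) gives the claimed bound, and $A_S=\mathbf f$ on $S$ for $j\ge j^*$. ∎

We say that a finite set $\mathcal T\subset\mathbb R^n$ has a *$\mathbf w$-expansion with counts $N_j$ and radii $r_j$* if there are collections $\mathcal V_j$, $j\ge0$, such that:

- $\mathcal V_j$ consists of at most $N_j$ subspaces, each of dimension at most $d+1$.
- Each $\mathbf t\in\mathcal T$ is a finite sum of vectors, each having a level $j$ and lying in a member of $\mathcal V_j$.
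- For each $\mathbf t$, the $\mathbf w$-norms of its level-$j$ summands add up to at most $r_j$.

**Lemma 5.1.** *Let $\mathbf f^{(1)},\dots,\mathbf f^{(J)}$ be admissible, let $U\subset\mathcal B^d$ be finite, and put $\mathcal T_1=\{\mathbf f^{(l)}(\mathbf u):l\le J,\ \mathbf u\in U\}$. For every $\mathbf w\in\Delta_n$, the set $\mathcal T_1$ has a $\mathbf w$-expansion with one summand per level and*

$$N_j=J(5\cdot2^j)^d,\qquad r_j=8\cdot2^{-3j/2}.$$

*Proof.* Apply Lemma 1.1 to each family. Let $S_j$ be the level-$j$ cell containing $\mathbf u$, and set $\mathbf z_0=A_{S_0}(\mathbf u)$ and $\mathbf z_j=(A_{S_j}-A_{S_{j-1}})(\mathbf u)$ for $j\ge1$. These vectors sum to $\mathbf f(\mathbf u)$, and only finitely many are nonzero.

Since $S_j$ determines $S_{j-1}$, the vector $\mathbf z_j$ lies in the span of the image of an affine map determined by $S_j$. This span has dimension at most $d+1$. Finally, $\|\mathbf z_0\|_{\mathbf w}\le3$ and $\|\mathbf z_j\|_{\mathbf w}\le2(1+2^{3/2})2^{-3j/2}\le r_j$. ∎

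**Lemma 5.2.** *Let $n\ge256$ and let $\mathbf w\in\Delta_n$ have full support. Suppose $\mathcal T$ has a $\mathbf w$-expansion with $N_0\le5^dn/256$ and $2N_j\le N_{j+1}\le4^dN_j$. Let $j_0$ be the least $j\ge0$ with $(d+1)N_j>n/256$. Then some $\mathbf w'\in\Delta_n$ of size at most $7n/8$ satisfies*

$$\max_{\mathbf t\in\mathcal T}|(\mathbf w'-\mathbf w)^T\mathbf t|\le26\sqrt{\frac dn}\sum_{k\ge0}\sqrt{k+1}\;r_{j_0+k}.$$

*Proof.* Let $I=\{i:w_i\le2/n\}$, so that $|I|\ge n/2$. For $\mathbf z\in\mathbb R^n$, write $\hat{\mathbf z}=(w_iz_i)_{i\in I}$. Then $\|\hat{\mathbf z}\|_2\le\sqrt{2/n}\,\|\mathbf z\|_{\mathbf w}$.

Only finitely many levels are used by $\mathcal T$. We apply partial coloring in $\mathbb R^I$ to the following vectors.

1. The vector $\hat{\mathbf 1}$, with threshold $0$.
2. For $j<j_0$ and $V\in\mathcal V_j$, the vectors $\hat{\mathbf b}$ for $\mathbf b$ in a basis of $V$, with threshold $0$.
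3. For $k\ge0$ and $V\in\mathcal V_{j_0+k}$, the vectors $\hat{\mathbf b}$ for $\mathbf b$ in a $\frac12$-net of the $\mathbf w$-unit sphere of $V$, with threshold $\sqrt{80d(k+1)}$. Such a net needs at most $5^{d+1}$ points.

The second group has at most $(d+1)\sum_{j<j_0}N_j\le n/128$ members. Whether or not $j_0=0$, we have $N_{j_0}\le5^dn/256$. Hence the third group contributes to $\sum_le^{-c_l^2/16}$ at most

$$\frac n{256}\sum_{k\ge0}5^{2d+1}4^{dk}e^{-5d(k+1)}\le\frac n{256}\cdot\frac{125e^{-5}}{1-4e^{-5}}<\frac n{256}.$$

The total is at most $1+3n/256\le|I|/16$, as required.

We obtain $\mathbf x\in[-1,1]^I$ with at least $|I|/2$ entries equal to $\pm1$. Replacing $\mathbf x$ by $-\mathbf x$ if necessary, at least $n/8$ entries equal $-1$. Set $w_i'=w_i(1+x_i)$ for $i\in I$, and $w_i'=w_i$ otherwise. Then $(\mathbf w'-\mathbf w)^T\mathbf z=\mathbf x^T\hat{\mathbf z}$. The first constraint gives $\mathbf w'\in\Delta_n$, and the size of $\mathbf w'$ is at most $7n/8$.

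Summands of level below $j_0$ contribute no error. The norm of a linear functional is at most twice its maximum modulus on a $\frac12$-net of the sphere. So a summand $\mathbf z$ of level $j_0+k$ contributes at most $2\sqrt{80d(k+1)}\sqrt{2/n}\,\|\mathbf z\|_{\mathbf w}$. Summing proves the lemma. ∎

**Proof of Theorem 2.1.** Take

$$U=\mathcal B^d\cap\tfrac{\varepsilon}{8\sqrt d}\,\mathbb Z^d. \tag{4}$$

Rounding coordinates toward zero shows that every point of the ball is within $\varepsilon/8$ of $U$. It therefore suffices to achieve error $\varepsilon/2$ on $U$.

Fix $m\ge256J$. Suppose the current weights have size $\nu>m$. Restrict to their support and apply Lemmas 5.1 and 5.2 with these weights. The definition of $j_0$ gives

$$2^{-j_0}<5\big(256(d+1)J/\nu\big)^{1/d}\le C(J/\nu)^{1/d}.$$

The size therefore drops to at most $7\nu/8$, at a cost in error of at most

$$C\sqrt{d/\nu}\;2^{-3j_0/2}\le C'\sqrt{d/\nu}\,(J/\nu)^{3/(2d)}.$$

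Repeat until the size is at most $m$. Read backwards, the sizes at the start of the rounds exceed $m,\ \frac87m,\ (\frac87)^2m,\dots$. The errors are thus bounded by a geometric series with ratio $\sqrt{7/8}$, and their sum is at most

$$C''\sqrt{d/m}\,(J/m)^{3/(2d)}.$$

For $m=\lceil C_1Jd\,\varepsilon^{-2d/(d+3)}\rceil$, this is at most $C''\varepsilon/\sqrt{C_1}$. A large absolute constant $C_1$ finishes the proof. ∎

## 6 Concluding remarks

Convexity and Lipschitz continuity alone give the coreset exponent $2d/(d+3)$. For two-layer CNNs with squared loss, the relevant dimension is the number of directions available to one filter, $h-1$. Three questions remain. We have not determined the power of the logarithm in Theorem 3.1, nor the exact dependence on $d$ when $1\ll d\ll\log(1/\varepsilon)$. Our algorithm also takes time exponential in $d$, and we do not know whether this can be avoided.

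## A Appendix

### A.1 Homogeneous functions and a hard instance

Let $h=d+1\ge2$. For $l\le h$ and $\sigma=\pm1$, let $E_{l\sigma}(\mathbf s)\in\mathbb R^h$ have $\sigma$ in coordinate $l$ and $\sqrt d\,\mathbf s$ in the remaining coordinates. Every $\mathbf u\ne0$ equals $\|\mathbf u\|_\infty E_{l\sigma}(\mathbf s)$ for some $l$, $\sigma$ and $\mathbf s\in\mathcal B^d$.

Suppose $\phi_1,\dots,\phi_n$ are convex, positively homogeneous and $1$-Lipschitz on $\mathbb R^h$. Then the $2h$ families $\mathbf f^{l\sigma}=h^{-1/2}\boldsymbol\phi\circ E_{l\sigma}$ are admissible, and for $\mathbf u$ as above,

$$\boldsymbol\phi(\mathbf u)=\sqrt h\,\|\mathbf u\|_\infty\,\mathbf f^{l\sigma}(\mathbf s). \tag{5}$$

**Lemma A.1.** *For $h\ge2$ and $\eta>0$, there are unit vectors $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^h$ with the following property. If $\boldsymbol\lambda\ge0$ is nonzero and*

$$\Big|\sum_i(\lambda_i-1/n)\,|\mathbf x_i^T\mathbf u|\Big|\le\eta\qquad\text{for all unit }\mathbf u,$$

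*then $\boldsymbol\lambda$ has at least $c_h\eta^{-2(h-1)/(h+2)}$ nonzero entries.*

*Proof.* Let $\kappa=\mathbb E|\mathbf x^T\mathbf u|>0$, for $\mathbf x$ uniform on the sphere and $\mathbf u$ a unit vector. By the uniform law of large numbers, we can choose the $\mathbf x_i$ so that $\frac1n\sum_i|\mathbf x_i^T\mathbf u|$ is within $\eta$ of $\kappa$ for all unit $\mathbf u$.

The support function of $Z=\sum_i\lambda_i[-\mathbf x_i,\mathbf x_i]$ is then within $2\eta$ of $\kappa$ on the sphere. If $\eta\le\kappa/16$, we get $\mathcal B^h\subset Z/(\kappa-2\eta)\subset(1+5\eta/\kappa)\mathcal B^h$, and the zonotope lower bound applies. For larger $\eta$, decrease $c_h$. ∎

### A.2 Proof of Theorem 2.2

**(i)** Let $h=d+1$, and take the vectors of Lemma A.1 for a value of $\eta$ chosen below. For $l\le h$, define $g_{il}(\mathbf s)=h^{-1/2}|\mathbf x_i^TE_{l,+1}(\mathbf s)|$. We combine these $h$ admissible families into one. Let $\mathbf c_l=(4l,0,\dots,0)\in\mathbb R^d$ and

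$$H_i(\mathbf s)=\max_{l\le h}\big\{g_{il}(\mathbf s-\mathbf c_l)+2\mathbf c_l^T\mathbf s-\|\mathbf c_l\|_2^2\big\}.$$

Suppose $\mathbf s=\mathbf c_l+\mathbf t$ with $\mathbf t\in\mathcal B^d$. Let $l'\neq l$ and $b=\|\mathbf c_l-\mathbf c_{l'}\|_2\ge4$. The affine term of index $l$ exceeds that of index $l'$ by

$$\|\mathbf s-\mathbf c_{l'}\|_2^2-\|\mathbf t\|_2^2\ge b^2-2b\ge2b.$$

Meanwhile $g_{il}\ge0$ and $g_{il'}(\mathbf s-\mathbf c_{l'})\le b+2\le2b$. The maximum is therefore attained at $l$, and $H_i(\mathbf c_l+\mathbf t)$ equals $g_{il}(\mathbf t)$ plus a term independent of $i$.

For a constant $\Lambda$ depending only on $d$, the functions $f_i(\mathbf v)=H_i((4h+1)\mathbf v)/\Lambda$ are admissible. Terms independent of $i$ cancel in (1), so an $\varepsilon$-coreset for $\mathbf f$ is a $\Lambda\varepsilon$-coreset for each family $(g_{il})_i$. By (5) and the evenness of $|\mathbf x_i^T\mathbf u|$, it satisfies the hypothesis of Lemma A.1 with $\eta=\sqrt h\,\Lambda\varepsilon$.

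**(ii)** We use the convex functions of Feldman (2016). Set $b=\lfloor(32\varepsilon)^{-2}\rfloor$, $q=\lfloor d/100\rfloor$ and $n=qb$. Split the coordinates of $\mathbb R^n$ into $q$ blocks of length $b$.

Fix $\mathbf z\in\mathbb R^n$, and let $\boldsymbol\sigma$ be a uniformly random sign vector. On a block $B$, the fourth moment of $\boldsymbol\sigma_B^T\mathbf z_B$ is at most $3\|\mathbf z_B\|_2^4$. The Paley–Zygmund inequality and symmetry give

$$\Pr\big[\boldsymbol\sigma_B^T\mathbf z_B\ge\tfrac12\|\mathbf z_B\|_2\big]\ge\tfrac3{32}>\tfrac1{11}.$$

By independence of the blocks, $\boldsymbol\sigma^T\mathbf z\ge\|\mathbf z\|_1/(2\sqrt b)$ with probability at least $11^{-q}$.

The $\ell_1$ unit sphere has a $1/(4\sqrt b)$-net in $\ell_1$ with at most $(9\sqrt b)^n$ points. A union bound over this net gives a set $\Sigma$ of at most $11^qn\ln(9\sqrt b)+1$ sign vectors such that

$$\max_{\boldsymbol\sigma\in\Sigma}\boldsymbol\sigma^T\mathbf z\ge\|\mathbf z\|_1/(4\sqrt b)\qquad\text{for all }\mathbf z.$$

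When $d\ge C\log(1/\varepsilon)$, we have $q\ge1$ and $|\Sigma|\le e^{d/16}$. Two independent uniform vectors in $\{\pm d^{-1/2}\}^d$ have inner product above $1/2$ with probability at most $e^{-d/8}$. So there are unit vectors $\mathbf a_{\boldsymbol\sigma}$, $\boldsymbol\sigma\in\Sigma$, with pairwise inner products at most $1/2$. Define

$$f_i(\mathbf u)=\max\Big\{\tfrac12,\ \max_{\boldsymbol\sigma\in\Sigma:\,\sigma_i=1}\mathbf a_{\boldsymbol\sigma}^T\mathbf u\Big\}.$$

This family is admissible, and $f_i(\mathbf a_{\boldsymbol\sigma})=3/4+\sigma_i/4$.

If $\mathbf w'$ has size at most $n/2$, then $\mathbf z=\mathbf w'-\mathbf w$ has sum zero and $\|\mathbf z\|_1\ge1$. The error at some $\mathbf a_{\boldsymbol\sigma}$ is then at least $1/(16\sqrt b)\ge2\varepsilon$. Every $\varepsilon$-coreset therefore has size greater than $n/2\ge c\,d\,\varepsilon^{-2}$. ∎

### A.3 Proof of Theorem 2.3

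Every $N_i$ vanishes on the kernel of $N$, so we may pass to the quotient and assume that $N$ is a norm. The claimed bound increases with $h$, and dimension at most one is trivial.

By Auerbach's lemma, there is a basis $(\mathbf e_k)$ in which $N(\mathbf e_k)=1$ and $N(\mathbf u)\ge\|\mathbf u\|_\infty$. Put $L_i=\sum_kN_i(\mathbf e_k)$, and discard the indices with $L_i=0$. Then $\sum_iL_i=h$ and $N_i(\mathbf u)\le L_i\|\mathbf u\|_\infty$. Hence $\phi_i=N_i/L_i$ is convex, positively homogeneous and $1$-Lipschitz.

Apply Theorem 2.1 to the $2h$ families in (5), with $w_i=L_i/h$ and error $\varepsilon h^{-3/2}$. The size is at most $Ch^5\varepsilon^{-2(h-1)/(h+2)}$. With $\lambda_i=hw_i'/L_i$,

$$\Big|\sum_i\lambda_iN_i(\mathbf u)-N(\mathbf u)\Big|=h\,|(\mathbf w'-\mathbf w)^T\boldsymbol\phi(\mathbf u)|\le\varepsilon\|\mathbf u\|_\infty\le\varepsilon N(\mathbf u).$$

Optimality follows from Lemma A.1, with $N_i(\mathbf u)=|\mathbf x_i^T\mathbf u|/n$ and $\eta=\varepsilon$. ∎

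### A.4 Proof of Theorem 3.1

The squared loss couples pairs of filters. Treating a pair as one parameter would double the dimension. We avoid this by building a separate arrangement for the second filter, with weights determined by the cell of the first.

**Lemma A.2.** *Let $\mathcal T_1$ be as in Lemma 5.1, and let $\mathbf w$ have full support. Then $\mathcal T_2=\{\mathbf t\odot\mathbf t':\mathbf t,\mathbf t'\in\mathcal T_1\}$ has a $\mathbf w$-expansion with*

$$N_s=J^2(d+1)25^d\,(s+1)2^{sd},\qquad r_s=64\sqrt{d+1}\,(s+1)2^{-3s/2}.$$

*Proof.* Take the $\mathbf w$-expansion of Lemma 5.1, and fix a $\mathbf w$-orthonormal basis of each of its subspaces. For each basis vector $\mathbf b$, the vector $\mathbf w^{\mathbf b}=(w_ib_i^2)_i$ lies in $\Delta_n$, and

$$\|\mathbf b\odot\mathbf z\|_{\mathbf w}=\|\mathbf z\|_{\mathbf w^{\mathbf b}}\qquad\text{for all }\mathbf z.$$

Apply Lemma 5.1 again with the weights $\mathbf w^{\mathbf b}$. This gives collections $\mathcal V_k^{\mathbf b}$ and decompositions $\mathbf t'=\sum_k\mathbf z_k^{\mathbf b}$ with $\|\mathbf z_k^{\mathbf b}\|_{\mathbf w^{\mathbf b}}\le8\cdot2^{-3k/2}$.

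Write $\mathbf t=\sum_j\mathbf z_j$, and expand $\mathbf z_j=\sum_{\mathbf b}a_{j\mathbf b}\mathbf b$ in the basis of its subspace. Then $\sum_{\mathbf b}|a_{j\mathbf b}|\le8\sqrt{d+1}\,2^{-3j/2}$, and

$$\mathbf t\odot\mathbf t'=\sum_{j,\mathbf b,k}a_{j\mathbf b}\;\mathbf b\odot\mathbf z_k^{\mathbf b}.$$

Give the $(j,\mathbf b,k)$ term level $s=j+k$. It lies in a subspace $\mathbf b\odot V'$ with $V'\in\mathcal V_k^{\mathbf b}$.

For each of the $s+1$ pairs $(j,k)$, there are at most $J(5\cdot2^j)^d\cdot(d+1)\cdot J(5\cdot2^k)^d$ such subspaces. The norms of the corresponding terms add up to at most $64\sqrt{d+1}\,2^{-3s/2}$. ∎

**Upper bound.** Let $d=h-1$. In this proof, constants may depend on $h$.

Since $\mathrm{pool}$ is convex and nondecreasing on the nonnegative orthant, $\phi_i$ is convex. It is also positively homogeneous. For $\mathbf a,\mathbf a'\ge0$, monotonicity and the triangle inequality give $|\mathrm{pool}(\mathbf a)-\mathrm{pool}(\mathbf a')|\le\|\mathbf a-\mathbf a'\|_\infty$, so $\phi_i$ is $1$-Lipschitz.

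Take the $2h$ families in (5), together with the constant family $f_i\equiv y_i$. Thus $J=2h+1$. Let $U$ be the grid (4).

The counts in Lemma A.2 satisfy the hypotheses of Lemma 5.2 whenever the current size $\nu$ exceeds a constant. Since $N_s\ge2^s$, we have $j_0+1\le\log_2\nu$. The definition of $j_0$ then gives $2^{-j_0d}\le C(\log\nu)/\nu$. One round therefore incurs an error on $\mathcal T_2$ of at most

$$C\nu^{-1/2}(j_0+1)2^{-3j_0/2}\le C'\psi(\nu),\qquad\psi(\nu)=\nu^{-\frac{d+3}{2d}}(\log\nu)^{\frac{2d+3}{2d}}.$$

For $\nu\ge m\ge256$, we have $\psi(\nu)\le C\psi(m)(m/\nu)^{1/4}$. Iterating as in Section 5 thus reaches size at most $m$ with total error $C\psi(m)$. Since $(2d+3)/(d+3)<2$, some $m\le C\varepsilon^{-2d/(d+3)}\log^2(1/\varepsilon)$ makes this error at most $\varepsilon/2$.

Moving both parameters to $U$ changes each entry of a product by at most $\varepsilon/4$. Consequently,

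$$|(\mathbf w'-\mathbf w)^T(\mathbf t\odot\mathbf t')|\le\varepsilon \tag{6}$$

whenever $\mathbf t$ and $\mathbf t'$ are values of any of the $J$ families anywhere on $\mathcal B^d$.

Now take a network $\theta$ of any width. By (5), its residual vector $\mathbf q=(F_\theta(i)-y_i)_i$ is a linear combination of such values. The absolute values of the coefficients sum to at most

$$1+\sqrt h\sum_l|\alpha_l|\,\|\mathbf u_l\|_2\le\sqrt h\,(1+R(\theta)).$$

Expanding $\mathbf q\odot\mathbf q$ and using (6) gives $|L_{\mathbf w'}(\theta)-L_{\mathbf w}(\theta)|\le h\varepsilon(1+R(\theta))^2$. Replacing $\varepsilon$ by $\varepsilon/h$ proves (2).

**Lower bound.** Take the vectors of Lemma A.1 with $\eta=4\varepsilon$. Let $\mathbf w$ be uniform, let $y_i=1$, and let all patches of image $i$ equal $\mathbf x_i$. For a unit vector $\mathbf u$, the one-filter networks $\theta_\pm=(\mathbf u,\pm1)$ have $R=1$ and

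$$L_{\mathbf w}(\theta_-)-L_{\mathbf w}(\theta_+)=4\sum_iw_i(\mathbf x_i^T\mathbf u)_+.$$

The same identity holds for $\mathbf w'$, so (2) implies $|\sum_i(w_i'-w_i)(\mathbf x_i^T\mathbf u)_+|\le2\varepsilon$. Adding the bounds for $\mathbf u$ and $-\mathbf u$ gives the hypothesis of Lemma A.1. ∎

### A.5 Proof of Theorem 3.2

Choose $p\ge2$ with $2(p-1)/(p+2)\ge\gamma$, and set $K=p+1$. Let $\mathbf v_0,\dots,\mathbf v_p$ be equally spaced on the unit circle, and put $\tau=(1-\cos(2\pi/K))/4\in(0,1/2]$.

Encode a unit vector $\mathbf z\in\mathbb R^p$ as the image with label $0$ and patches $\frac12(1+\tau z_k)\mathbf v_k$ for $0\le k\le p$, where $z_0=0$. For $k\ne l$,

$$(1+\tau z_k)(\mathbf v_k^T\mathbf v_l)_+\le(1+\tau)(1-4\tau)_+\le1-\tau.$$

The max-pooled response of this image to the filter $\mathbf v_l$ is therefore $\frac12(1+\tau z_l)$.

Given a unit vector $\mathbf a\in\mathbb R^p$, use the filters $\mathbf v_l$ with output weights $\alpha_l=a_l/(2\sqrt p)$ for $l\ge1$ and $\alpha_0=-\sum_{l\ge1}\alpha_l$. Since $\sum_l|\alpha_l|\le1$, rescaling each filter against its output weight gives $R(\theta)\le1$. The network outputs $\tau\,\mathbf a^T\mathbf z/(4\sqrt p)$.

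Now encode the vectors of Lemma A.1 in dimension $p$, with $\eta=4\sqrt p\,\varepsilon/\tau$. Any $\mathbf w'$ that preserves the absolute loss within $\varepsilon$ satisfies the hypothesis of that lemma. Its size is therefore at least $c_\gamma\varepsilon^{-\gamma}$. ∎

### A.6 Proof of Corollary 4.1

We use the standard closure properties of differences of convex functions (Hartman, 1959). We claim that every gate computes a function $g-g'$ of $\theta$, where $g$ and $g'$ are convex on $\mathcal B^p$, with bounds and Lipschitz constants depending only on the circuit.

The claim is clear for inputs, sums and differences. For maxima, use

$$\max\{g-g',\,k-k'\}=\max\{g+k',\,k+g'\}-(g'+k').$$

For products, add constants so that all four convex functions are nonnegative, expand, and use $2gk=(g+k)^2-(g^2+k^2)$. The square of a bounded nonnegative convex Lipschitz function is again bounded, convex and Lipschitz.

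After division by a constant, the losses are thus the difference of two admissible families. Apply Theorem 2.1 with $J=2$. ∎

### A.7 Constructing the coresets in polynomial time

Fix $d$ and $J$. Assume access to function values and subgradients, and unit-cost real arithmetic. The grid (4) has $\mathrm{poly}(1/\varepsilon)$ points. Since $\rho(\mathbf u,\mathbf a)\ge\|\mathbf u-\mathbf a\|_2$, we may take $j^*=O(\log(1/\varepsilon))$. Greedy nets and linear algebra therefore produce all the constraints in Lemma 5.2, for $\mathcal T_1$ or $\mathcal T_2$, in polynomial time.

Run the Lovett–Meka algorithm with tolerance $\delta$, repeating until its output satisfies the stated conditions. Set to zero the weights with $x_i\le-1+\delta$, and renormalize. This changes $\mathbf w'$ by at most $2\delta$ in $\ell_1$. All vectors in $\mathcal T_1$ and $\mathcal T_2$ have entries in $[-1,1]$, so the additional error is at most $2\delta$ per round.

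There are $O(\log n)$ rounds, so $\delta=c\varepsilon/\log n$ suffices after adjusting constants. Hence, in fixed dimension, the coresets of Theorems 2.1 and 3.1 can be computed in expected time $\mathrm{poly}(n,1/\varepsilon)$.
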